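# A Short Proof of the Efficiency Estimate for Ordered Subsets Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ben-Tal, Margalit and Nemirovski on the Ordered Subsets Mirror Descent method. The assumptions are theirs: Lipschitz convex components with bounded subgradients, a compact convex domain, a continuously differentiable strongly convex function generating the mirror map, and a Lipschitz projector. The proof refers all subgradients of an inner loop to the last point of that loop, so that no estimate of the progress made by a single inner step is needed. The resulting bound is slightly smaller than the original one.

**Key words:** convex optimization, mirror descent, ordered subsets, incremental gradient, efficiency estimate.

## 1 Introduction

This paper simplifies the convergence theory of the *Ordered Subsets Mirror Descent* (OSMD) method, introduced in [BMN01] for image reconstruction in tomography. The method minimizes a sum of $k$ convex functions by visiting them cyclically. Within a cycle it accumulates corrected subgradients in the dual space, and between cycles it resets the dual variable. The main result of [BMN01], Theorem 5.1, bounds the error for arbitrary positive stepsizes and yields the rate $O(t^{-1/2})$ for a specific stepsize rule.

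The original proof follows a dual potential through every inner step and every reset. It also shows that the iterates *drift* only a little within a cycle. Our observation is that the drift estimate makes the step-by-step analysis unnecessary. Once every subgradient is referred to the end point of the cycle, one optimality condition at that point accounts for all $k$ steps and for the reset.

The ingredients have well-known precedents. Drift estimates are standard for incremental methods ([NB01], [BMN01]), as is the view of a cycle as an approximate subgradient step ([Kiw04], [Ber11]). The primal analysis of ordinary Mirror Descent by the three-point identity ([CT93]) is due to [BT03]. The inequality we use for the corrected subgradient comes from [BMN01]; the same device appears in online learning ([CO18]). A randomized incremental Mirror Descent method is studied in [BB19].

Closest to our argument are the Euclidean analyses of shuffling methods which take the end of a cycle as the reference point: [MKR20] for smooth components, and [LZ24], which also covers Lipschitz ones. Mirror steps are aggregated over a cycle in [QMZ26], for nonconvex relatively smooth problems. Our contribution is to use the end-point idea to obtain the whole OSMD theorem, with its general norm, projector, output rule and constants, by a shorter argument than any we know.

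The method is recalled in Section 2. Section 3 contains the theorem, its proof, and a comparison with other arguments.

## 2 The Ordered Subsets Mirror Descent scheme

### 2.1 The setup

The problem is

$$f(x)=\sum_{\ell=1}^k f_\ell(x)\to\min \mid x\in X, \tag{1}$$

where $X\subset\mathbf R^n$ is convex and compact and the $f_\ell$ are convex and Lipschitz continuous on $X$. Let $x_*$ be a minimizer and $f_*=f(x_*)$. If $X$ is a single point, the error of the method is zero, so we exclude this case.

The *setup* consists of:

1. A convex compact set $Y\supset X$ and a norm $\|\cdot\|$, with conjugate norm $\|\cdot\|_*$.

2. A *projector* $\pi(y)\in\operatorname{Argmin}_{x\in X}\|y-x\|$ and a *separator* $\eta(y)$, defined for $y\in Y$, with
$$\|\eta(y)\|_*\le1,\qquad \eta(y)^T(y-x)\ge\|y-\pi(y)\|\quad\forall x\in X. \tag{2}$$

3. A continuously differentiable convex function $w$ on $Y$ and a real $\alpha>0$ with
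$$[w'(y)-w'(u)]^T(y-u)\ge\alpha\|y-u\|^2\quad\forall y,u\in Y. \tag{3}$$

We put
$$\Gamma=\max_{u,y\in Y}\,[w(u)-w(y)-w'(y)^T(u-y)],\qquad P(\xi)=\operatorname*{argmax}_{y\in Y}\,[\xi^Ty-w(y)].$$
The map $P$ is denoted by $W'$ in [BMN01], being the gradient of the Legendre transform $W$ of $w$. All we need about it is the first-order optimality condition:

$$y=P(\xi)\quad\Longrightarrow\quad w'(y)^T(y-u)\le\xi^T(y-u)\quad\forall u\in Y. \tag{4}$$

### 2.2 The method

- *Initialization:* Take any $z_1\in X$.

- *Outer iteration $t=1,2,\dots$, with stepsize $\gamma_t>0$:*

  O.1) Put $\xi_t^1=w'(z_t)$. For $\ell=1,\dots,k$, compute
  $$y_t^\ell=P(\xi_t^\ell),\qquad x_t^\ell=\pi(y_t^\ell),$$
  take a subgradient $g_t^\ell$ of $f_\ell$ at $x_t^\ell$, and put
  $$h_t^\ell=g_t^\ell+\|g_t^\ell\|_*\,\eta(y_t^\ell),\qquad \xi_t^{\ell+1}=\xi_t^\ell-\gamma_th_t^\ell.$$

  O.2) Put $z_{t+1}=y_t^{k+1}=P(\xi_t^{k+1})$.

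- *Approximate solution:* With $I_t$ the set of integers in $[t/2,t]$, return $\bar x_t=x^1_{\tau(t)}$, where
$$\tau(t)\in\operatorname*{Argmin}_{\tau\in I_t}\widetilde f_\tau,\qquad \widetilde f_\tau=\sum_{\ell=1}^kf_\ell(x_\tau^\ell).$$

This is the scheme of [BMN01, Section 5], whose outer dual variable is $\xi_t=w'(z_t)$. (We follow the manuscript dated November 20, 2004, reading $k$ where it misprints the number of components as $m$.)

## 3 The efficiency estimate

Let
$$S_t=\sum_{\tau\in I_t}\gamma_\tau,\qquad Q_t=\sum_{\tau\in I_t}\gamma_\tau^2,\qquad M_t=\max_{\tau\in I_t}\gamma_\tau .$$
The following statement contains Theorem 5.1 of [BMN01], whose estimates (26) and (28) are our (6) and (7).

**Theorem 3.1** *In the setup of Section 2, let every $f_\ell$ be $L$-Lipschitz on $X$ and let $\pi$ be $\beta$-Lipschitz on $Y$, both with respect to $\|\cdot\|$. Suppose that $\|g_t^\ell\|_*\le L$ for all $t,\ell$. Then:*

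(i) *For every $t\ge1$,*
$$f(\bar x_t)-f_*\le\frac{\Gamma+2k(k+1)\alpha^{-1}L^2Q_t}{S_t}+k(k-1)\beta\alpha^{-1}L^2M_t, \tag{5}$$
*and consequently*
$$f(\bar x_t)-f_*\le\frac{\Gamma+2k(k+1)\beta\alpha^{-1}L^2Q_t}{S_t}+4k^2\beta\alpha^{-1}L^2M_t. \tag{6}$$

(ii) *If $\gamma_t\to0$ and $S_t\to\infty$, then $f(\bar x_t)\to f_*$.*

(iii) *If $\gamma_t=\dfrac{(\alpha\Gamma/\beta)^{1/2}}{kL_t\sqrt t}$ with $0<L_{\min}\le L_t\le L_{\max}<\infty$, then for every $t\ge1$*
$$f(\bar x_t)-f_*\le4\sqrt2\,k\sqrt{\frac{\beta\Gamma}{\alpha}}\left(L_{\max}+\frac{L^2}{L_{\min}}\right)t^{-1/2}. \tag{7}$$

**Proof.** In $1^0$–$3^0$ we fix an outer iteration $\tau$ and omit this subscript from $\gamma,\xi,x,y,g,h$. We write $z=z_{\tau+1}=y^{k+1}$ for the end point of the cycle. By (2), $\|h^\ell\|_*\le2L$.

$1^0$. *The drift.* Let $1\le i,j\le k+1$. Using (3), and then (4) at both $y^i$ and $y^j$, we get
$$\alpha\|y^i-y^j\|^2\le[w'(y^i)-w'(y^j)]^T(y^i-y^j)\le(\xi^i-\xi^j)^T(y^i-y^j).$$
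Since $\|\xi^i-\xi^j\|_*\le2L\gamma|i-j|$, it follows that
$$\|y^i-y^j\|\le2\alpha^{-1}L\gamma\,|i-j|. \tag{8}$$

$2^0$. *Passing to the end point.* The subgradient inequality and (2) give
$$f_\ell(x^\ell)-f_\ell(x_*)\le[g^\ell]^T(y^\ell-x_*)+\|g^\ell\|_*\|x^\ell-y^\ell\|\le[h^\ell]^T(y^\ell-x_*).$$
Replace $y^\ell$ by $z$ on the right and sum over $\ell$:
$$\widetilde f_\tau-f_*\le\Big[\sum_{\ell=1}^kh^\ell\Big]^T(z-x_*)+2L\sum_{\ell=1}^k\|y^\ell-z\|. \tag{9}$$

$3^0$. *The cycle as a single step.* Let $D(y)=w(x_*)-w(y)-w'(y)^T(x_*-y)$, so that $0\le D\le\Gamma$ on $Y$. By construction, $\gamma\sum_\ell h^\ell=w'(z_\tau)-\xi^{k+1}$ and $z=P(\xi^{k+1})$. Therefore
$$\gamma\Big[\sum_{\ell=1}^kh^\ell\Big]^T(z-x_*)\le[w'(z_\tau)-w'(z)]^T(z-x_*)\le D(z_\tau)-D(z). \tag{10}$$
The first inequality is (4) with $u=x_*$. The second, once $D$ is written out, is the convexity inequality $w'(z_\tau)^T(z-z_\tau)\le w(z)-w(z_\tau)$.

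$4^0$. *Summation.* By (8), the last term in (9) is at most $2k(k+1)\alpha^{-1}L^2\gamma_\tau$. Together with (10), this gives
$$\gamma_\tau(\widetilde f_\tau-f_*)\le D(z_\tau)-D(z_{\tau+1})+2k(k+1)\alpha^{-1}L^2\gamma_\tau^2.$$
Sum over $\tau\in I_t$. Since $\tau(t)$ minimizes $\widetilde f_\tau$ on $I_t$,
$$S_t\,(\widetilde f_{\tau(t)}-f_*)\le\Gamma+2k(k+1)\alpha^{-1}L^2Q_t.$$
Finally, (8) applied at $\tau=\tau(t)$ yields
$$f(\bar x_t)-\widetilde f_{\tau(t)}\le L\beta\sum_{\ell=1}^k\|y_{\tau(t)}^1-y_{\tau(t)}^\ell\|\le k(k-1)\beta\alpha^{-1}L^2M_t.$$
The last two displays prove (5).

$5^0$. *Consequences.* The projector fixes every point of $X$, so $\beta\ge1$ and (5) implies (6). As $Q_t\le M_tS_t$ and $2k(k+1)+k(k-1)\le4k^2$, it also implies
$$f(\bar x_t)-f_*\le\Gamma/S_t+4k^2\beta\alpha^{-1}L^2M_t, \tag{11}$$
which proves (ii). For (iii), let $c=(\alpha\Gamma/\beta)^{1/2}/k$. The set $I_t$ has at least $t/2$ elements, all in $[t/2,t]$, whence
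$$S_t\ge\frac{c\sqrt t}{2L_{\max}},\qquad M_t\le\frac{\sqrt2\,c}{L_{\min}\sqrt t}.$$
Substituting these bounds into (11) gives (7). ∎

**Discussion.** Steps $1^0$ and $2^0$ have counterparts in [BMN01], namely the drift bounds (30) and the use of the separator. The single line (10) replaces the following parts of that proof:

- the quadratic upper bound (31) on the Legendre transform;
- the recursion for the dual potential over the $k$ inner steps;
- the inequality (32), which shows that a reset does not increase the potential;
- the conversion of the dual potential into $\Gamma$.

One could instead regard the inner loop as dual averaging and repeat the standard analysis of that method ([Bub15, Section 4.4]). This needs a stability estimate like (8), followed by an induction over the inner steps and a way to link consecutive cycles. Here the stability estimate and (10) suffice.

Step-by-step arguments bound the inner-loop error by a quantity of order $k\alpha^{-1}L^2\gamma^2$, whereas ours is of order $k^2\alpha^{-1}L^2\gamma^2$. This does not affect the theorem, since (6) already contains terms of the latter order. Indeed, the sum in (9) produces exactly the coefficient $2k(k+1)$ found there.

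Strong convexity of $w$ and Lipschitz continuity of $\pi$ were used only to control the drift. For convergence without a rate, both can be relaxed.

**Proposition 3.1** *Part* (ii) *of Theorem 3.1 remains true if* (3) *is replaced by strict convexity of $w$ and the projector is only assumed continuous on $Y$, the other assumptions being kept.*

**Proof.** The map $P$ is still single-valued and satisfies (4). It is continuous: if $\xi_j\to\xi$, every limit point of $P(\xi_j)$ maximizes $\xi^Ty-w(y)$ on $Y$ and hence equals $P(\xi)$.

We have $\xi_\tau^1\in w'(Y)$ and $\|\xi_\tau^i-\xi_\tau^j\|_*\le2kL\gamma_\tau\to0$. Thus all dual iterates lie in a compact set, on which $P$ is uniformly continuous, and $\delta_\tau:=\max_{i,j}\|y_\tau^i-y_\tau^j\|\to0$.

Relations (9) and (10) did not use (3). Summing them as in $4^0$, we obtain
$$f(\bar x_t)-f_*\le\frac{\Gamma}{S_t}+2kL\max_{\tau\in I_t}\delta_\tau+L\sum_{\ell=1}^k\big\|\pi(y^1_{\tau(t)})-\pi(y^\ell_{\tau(t)})\big\|.$$
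All three terms tend to zero, the last because $\tau(t)\ge t/2$ and $\pi$ is uniformly continuous on $Y$. ∎

## 4 Conclusions

1. Under its original assumptions, the OSMD theorem follows from a drift estimate, the separator inequality, and one optimality condition at the end of each cycle.

2. The shorter proof gives a slightly better bound: $\beta$ disappears from the first term of (6), and $4k^2$ becomes $k(k-1)$ in the second.
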